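\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ql}{\underline{q}}
\newcommand{\qu}{\bar{q}}

\begin{document}
\title{Exact Spacing Corridors for String Stable Platooning under Nested
Speed-Dependent Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much room a vehicle with limited propulsion and braking needs
in order to follow another one. The gap must stay in a prescribed corridor for
every admissible predecessor motion and disturbance, and both speeds lie
between zero and a common limit. The acceleration and braking limits may be
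arbitrary positive continuous functions of speed, which covers drag and limited
engine power. Suppose they are nested, that is, the predecessor is at least as
agile as the follower at every speed. We then give an explicit formula for the
narrowest corridor that any causal controller can keep. The worst case can be
an aborted maneuver: testing only a full stop and a full acceleration from
cruising can underestimate the width by an arbitrarily large factor. A
decentralized controller attains the formula, assuming a steady start, exact
but possibly delayed measurement of the predecessor's speed, and an ideal relay
in the speed loop. In a platoon of any length it keeps each speed within the
past range of the predecessor's speed, is $L^p$ string stable for every $p$,
and returns to a fixed spacing policy. For limits that are not nested we obtain
separate necessary and sufficient conditions.
\end{abstract}

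\begin{IEEEkeywords}
Autonomous driving; decentralized control; differential games; input
constraints; string stability; vehicle platoons.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{V}{ehicles} in a platoon should neither come too close nor drift
too far apart. The first requirement concerns safety, and the second determines
how much road the platoon occupies. Both are difficult for a follower that is
less agile than the vehicle ahead. Weak brakes use up the gap when the
predecessor stops, and a weak engine lets it open when the predecessor pulls
away. In addition, the platoon should be string stable~\cite{SH96,Ploeg14}, a
property that acceleration limits can destroy~\cite{Davis14}.

The lower bound on the gap is well understood when it is the only constraint.
The worst case is full braking, and safe gaps are obtained by comparing braking
distances~\cite{Gipps81,LGS98}. Safe sets for trucks are computed numerically
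in~\cite{Alam14}, and a recent saturated controller of this type is given
in~\cite{Barkai26}. Cooperating vehicles can agree on a common braking
limit~\cite{Mair24} or use several gaps as one buffer in an emergency
stop~\cite{Murthy17}. The nonlinear controller in~\cite{Theo26} provides
safety, bounded gaps and $L^p$ string stability for a model without prescribed
actuator limits.

Two-sided constraints under input limits are treated in~\cite{Sadra17} by
computing invariant sets for a linear model. We know of no earlier result that
identifies the narrowest feasible corridor for nonlinear vehicles. The
difficulty is that the two bounds call for opposite reactions, and the
predecessor may switch between the two threats at any time. The problem is
therefore a differential game with no obvious worst maneuver.

The closest works are two funnel controllers. Berger and Besselink~\cite{BB24}
keep every gap in a prescribed corridor, with no limit on the force. Trakas,
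Bechlioulis and Berger~\cite{TBB26} add hard force limits, but give up the
prescribed upper bound on the gap as incompatible with them. They prove that
each follower stays in the speed range of its predecessor up to an offset,
which adds up along the platoon. Their sufficient time headway is conservative,
exceeding $385$\,s in one of their examples, and they leave less conservative
conditions open. We restore the upper bound and find the exact condition for
nested limits.

Our contributions are the following.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item We prove an explicit lower bound on the corridor width. It holds for
arbitrary speed-dependent limits and for every causal controller that respects
the speed limit.
\item For nested limits we construct a decentralized controller that attains
the bound, so the game is solved exactly. The controller also achieves the
link-wise velocity string stability of~\cite{TBB26} with zero offset, and $L^p$
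string stability for all $p$. These properties thus cost no additional space.
Unlike the continuous feedback in~\cite{TBB26}, it uses an ideal relay and
starts from steady cruising.
\item For arbitrary fleets with uniformly positive actuator authority, we bound
the total width caused by heterogeneity independently of the platoon length.
Without sensing delays, we find the least total width for fleets that have a
weakest vehicle.
\end{enumerate}

\subsection{Nomenclature}
We write $\R_{\ge0}=[0,\infty)$ and $y_+=\max\{y,0\}$. The norm of
$L^p(\R_{\ge0})$ is $\|\cdot\|_p$. Relations involving time derivatives hold
almost everywhere (a.e.).

Fix a speed limit $V>0$. An \emph{envelope} is a pair $\cE=(a,b)$ of positive
continuous functions on $[0,V]$. A Lipschitz signal $v:\R\to[0,V]$ is
\emph{$\cE$-admissible} if
\[
 -b(v)\le\dot v\le a(v).
\]
Two envelopes are \emph{nested}, written $\cE_1\preceq\cE_0$, if $a_1\le a_0$
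and $b_1\le b_0$ on $[0,V]$.

\subsection{Vehicle dynamics}
A leader with index $0$ is followed by $N$ vehicles with positions $x_i$,
speeds $v_i\ge0$ and masses $m_i$, which obey
\begin{equation}\label{eq:sys}
\begin{aligned}
 \dot x_i&=v_i,\qquad
 m_i\dot v_i=\begin{cases}\varphi_i,&v_i>0,\\(\varphi_i)_+,&v_i=0,\end{cases}\\
 \varphi_i&=u_i-f_i(v_i)+d_i(t).
\end{aligned}
\end{equation}
Here $f_i$ collects drag and rolling resistance. The measurable disturbance
$d_i$ satisfies $|d_i|\le\bar d_i$ and includes road grade and wind. The case
$v_i=0$ models a brake hold, as in~\cite{TBB26}. The force is constrained by
\begin{equation}\label{eq:input}
 \underline u_i(v_i)\le u_i\le\bar u_i(v_i),
\end{equation}
where the dependence on speed allows for limited engine power. The functions
$f_i,\underline u_i,\bar u_i$ are continuous on $\R_{\ge0}$.

\begin{assum}\label{ass:leader}
The leader speed $v_0=\dot x_0$ is admissible for a known envelope $\cE_0$. For
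$t\le0$, all vehicles travel at a common speed $c\in[0,V]$.
\end{assum}

\begin{assum}\label{ass:auth}
For $i=1,\dots,N$, the functions
\begin{align*}
 \hat a_i(v)&=\bigl(\bar u_i(v)-f_i(v)-\bar d_i\bigr)/m_i,\\
 \hat b_i(v)&=\bigl(-\underline u_i(v)+f_i(v)-\bar d_i\bigr)/m_i
\end{align*}
are positive on $[0,V]$.
\end{assum}

We call the envelope $\cA_i=(\hat a_i,\hat b_i)$ the \emph{authority} of
vehicle~$i$. It gives the acceleration and deceleration that the vehicle can
guarantee against every disturbance.

\subsection{Control objectives}
Let $q_i=x_{i-1}-x_i$ be the gap. Prescribe $0<\ql_i\le\qu_i$ and call
$G_i=\qu_i-\ql_i$ the \emph{corridor width}. Let $\tau_i\ge0$ be a sensing
delay. For all admissible leader motions and disturbances, all $i$ and all
$t\ge0$, we require:
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item \emph{Safety and traffic flow:} $\ql_i\le q_i(t)\le\qu_i$.
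\item \emph{Constraints:} \eqref{eq:input} holds and $v_i(t)\le V$.
\item \emph{String stability:}
\begin{gather}
 \min_{s\in[0,t]}v_{i-1}(s)\le v_i(t)\le\max_{s\in[0,t]}v_{i-1}(s),
 \label{eq:range}\\
 \|v_i-c\|_p\le\|v_{i-1}-c\|_p,\quad 1\le p\le\infty.\label{eq:Lp}
\end{gather}
\item \emph{Decentralization:} $u_i(t)$ uses only $v_i(t)$ and the values of
$v_{i-1}$ up to time $t-\tau_i$.
\end{enumerate}
Inequality~\eqref{eq:range} is the link-wise notion of~\cite{TBB26} without its
offset. It confines all followers to the leader's past speed range, for every
$N$.

\subsection{Organization of the paper}
The controller and the width formula are presented in
Section~\ref{sec:design}. Section~\ref{sec:analysis} states the main results,
Section~\ref{sec:examples} evaluates them in examples, and
Section~\ref{sec:concl} lists what remains open. The two theorems are proved in
the appendices.

\section{Decentralized control design}\label{sec:design}
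Each follower is assigned a design envelope $\cE_i=(a_i,b_i)$. A high-level
controller generates an $\cE_i$-admissible reference speed $r_i$, which a
low-level loop enforces.

\subsection{Low-level speed loop}
We use the relay
\begin{equation}\label{eq:relay}
 u_i=\begin{cases}\bar u_i(v_i),&v_i<r_i,\\
 \underline u_i(v_i),&v_i>r_i.\end{cases}
\end{equation}
At $v_i=r_i$ it may take any value allowed by~\eqref{eq:input}, as is usual for
sliding modes~\cite{Filippov}. It does not use $m_i$, $f_i$ or $d_i$.

\subsection{Braking distance and acceleration lag}
For an envelope $(a,b)$, put $\sigma=1/a+1/b$ and
\begin{equation}\label{eq:functions}
\begin{aligned}
 D(v)&=\int_0^v\frac{s}{b(s)}\,ds,&
 L(v)&=\int_v^V\frac{V-s}{a(s)}\,ds,\\
 I(v)&=\int_0^v s\,\sigma(s)\,ds,&
 J(v)&=\int_v^V(V-s)\sigma(s)\,ds,\\
 M(v)&=D(v)+L(v),&
 \Omega(v)&=\int_0^v s(V-s)\sigma(s)\,ds.
\end{aligned}
\end{equation}
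Subscripts indicate the envelope. The function $D$ is the braking distance, and
$L$ is the distance lost against travel at speed $V$ while accelerating from
$v$ to $V$. The shortest road on which one can start, reach speed $v$ and stop
again has length $I(v)$. Similarly, $J(v)$ is the least distance lost in
slowing from $V$ to $v$ and returning to $V$.

To a motion $(x,v)$ we attach the coordinates
\begin{equation}\label{eq:XY}
 X=x+D(v),\qquad Y=Vt-x+L(v).
\end{equation}
Thus $X$ is the classical earliest stopping point, and $Y$ is the smallest lag
with which the vehicle can reach the speed limit. They satisfy
\begin{gather}
 \dot X=v\Bigl(1+\frac{\dot v}{b(v)}\Bigr),\qquad
 \dot Y=(V-v)\Bigl(1-\frac{\dot v}{a(v)}\Bigr),\label{eq:XYdot}\\
 X+Y=Vt+M(v).\label{eq:sum}
\end{gather}
Along an admissible motion neither coordinate decreases. Full braking keeps $X$
constant, and full acceleration keeps $Y$ constant.

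For a predecessor envelope $\cE_0$ and a follower envelope $\cE_1$, let $\cR$
be the compact set of all $(v,w)\in[0,V]^2$ such that $v=w$ or
\begin{equation}\label{eq:R}
 I_1(v)\ge I_0(w)\quad\text{and}\quad J_1(v)\ge J_0(w).
\end{equation}
Here $v$ stands for the follower's speed and $w$ for the predecessor's. For
nested envelopes, $v=w$ implies~\eqref{eq:R}. The central quantity of this
paper is
\begin{equation}\label{eq:gamma}
 \boxed{\ \gamma(\cE_0,\cE_1)=\max_{(v,w)\in\cR}\bigl(M_1(v)-M_0(w)\bigr).\ }
\end{equation}

\subsection{High-level control design}
Extend $\Omega_i^{-1}$ to $\R$ by the constant values $0$ and $V$. The
reference $r_i$ is defined by
\begin{equation}\label{eq:ctrl}
\boxed{
\begin{aligned}
 \ell_i(t)&=Vt+M_{i-1}(v_{i-1}(t)),\\
 \dot P_i(t)&=\bigl(v_{i-1}(t)-z_i(t)\bigr)\,\dot\ell_i(t),\\
 z_i(t)&=\Omega_i^{-1}\bigl(P_i(t)+\Omega_{i-1}(v_{i-1}(t))\bigr),\\
 \vartheta_i(t)&=\bigl(\ell_i(t)+G_i-M_i(z_i(t))\bigr)/V,\\
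 r_i(\vartheta_i(t))&=z_i(t),
\end{aligned}}
\end{equation}
with $P_i(t)=\Omega_i(c)-\Omega_{i-1}(c)$ for $t\le0$.

The first three lines form a scalar filter that runs on the clock $\ell_i$. In
that clock it reads $dP_i/d\ell_i=v_{i-1}-z_i$, so no acceleration has to be
measured. The output $z_i(t)$ is stored and becomes the reference at time
$\vartheta_i(t)$.

The idea is that the follower \emph{retraces the path of its predecessor in the
$(X,Y)$-plane}, up to a fixed shift. Since the envelopes differ, it passes each
point of that path at a different speed, namely $z_i$.
By~\eqref{eq:sum}, it then has to pass the point at time $\vartheta_i$. The
number~\eqref{eq:gamma} is the width that guarantees $\vartheta_i(t)\ge t$.

Delayed replay of the predecessor's motion is known from Newell's
model~\cite{Newell02} and from delay-based spacing~\cite{BJ17}. For equal
envelopes, \eqref{eq:ctrl} reduces to Newell's rule $r_i(t)=v_{i-1}(t-G_i/V)$.

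\section{Stability analysis}\label{sec:analysis}

\begin{assum}\label{ass:design}
For $i=1,\dots,N$:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item \emph{(Envelopes)} $\cE_i\preceq\cE_{i-1}$ and $\cE_i\preceq\cA_i$.
\item \emph{(Width)} $G_i\ge\gamma(\cE_{i-1},\cE_i)+V\tau_i$.
\item \emph{(Initial gap)} $q_i(0)=h_i(c)$, where
\begin{align*}
 h_i(v)={}&\ql_i+D_i(v)-D_{i-1}(v)\\
 &+\frac vV\bigl(G_i-M_i(v)+M_{i-1}(v)\bigr).
\end{align*}
\end{enumerate}
\end{assum}

\begin{rem}[Choice of envelopes]\label{rem:min}
Every fleet can satisfy (P1): take $\cE_i$ to be the pointwise minimum of
$\cE_{i-1}$ and $\cA_i$. Lower estimates of the authority are enough for this.
Vehicle $i$ has to know $\cE_{i-1}$ and $\cE_i$ in advance.
\end{rem}

\begin{rem}[Spacing policy]\label{rem:h}
We have $h_i(0)=\ql_i$ and $h_i(V)=\qu_i$. By (P1) and (P2),
\[
 Vh_i'=G_i-M_i+M_{i-1}+v(V-v)(\sigma_i-\sigma_{i-1})\ge0.
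\]
Hence $h_i$ is a nondecreasing spacing policy with values in the corridor and
mean time headway $G_i/V$.
\end{rem}

A solution of the closed loop consists of locally absolutely continuous
$x_i,v_i,P_i$ and measurable $u_i$ that satisfy \eqref{eq:sys},
\eqref{eq:relay} and~\eqref{eq:ctrl}.

\begin{thm}\label{thm:ctrl}
Let Assumptions~\ref{ass:leader}--\ref{ass:design} hold. For every $N$, every
admissible leader motion and all admissible disturbances:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the closed loop has a unique solution on $\R_{\ge0}$, and $v_i=r_i$ is
$\cE_i$-admissible;
\item objectives (O1)--(O4) hold;
\item if $v_0(t)\to c_\infty$ as $t\to\infty$, then $v_i(t)\to c_\infty$ and
$q_i(t)\to h_i(c_\infty)$ for every $i$.
\end{enumerate}
\end{thm}
\begin{proof}
The pair $(z_i,v_{i-1})$ cannot leave $\cR$, so (P2) makes the reference
available in time. Retracing then gives admissibility and the gap bounds, and a
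dissipation inequality for the filter gives string stability. See
Appendix~\ref{app:ctrl}.
\end{proof}

To show that no controller can do better, consider vehicles $0$ and $1$. A
\emph{scenario} is a pair $(v_0,d_1)$ of an admissible leader speed and
disturbance. A \emph{causal controller with delay $\tau$} assigns to each
scenario a solution of \eqref{eq:sys}, \eqref{eq:input} from a fixed initial
state. We only require that two solutions agree up to time $t$ whenever the
leader speeds agree up to $t-\tau$ and the disturbances agree up to $t$. Such a
controller may be nonlinear and time-varying, have unlimited memory, know the
model and observe the disturbance.

\begin{thm}[Exact corridor width]\label{thm:exact}
Let Assumptions~\ref{ass:leader} and~\ref{ass:auth} hold with $N=1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If a causal controller with delay $\tau_1$ achieves (O1) and (O2) in all
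scenarios from some initial gap, then
\begin{equation}\label{eq:exact}
 G_1\ge\gamma(\cE_0,\cA_1)+V\tau_1.
\end{equation}
\item If $\cA_1\preceq\cE_0$, then such a controller exists if and only
if~\eqref{eq:exact} holds. In that case all of (O1)--(O4) can be achieved.
\end{enumerate}
\end{thm}
\begin{proof}
By combining stops and starts, the leader can force the two speeds arbitrarily
close to any pair in $\cR$. At that moment the corridor must leave room for
both a full stop and a full acceleration. Appendix~\ref{app:lower} turns this
into a proof of (i). Assertion (ii) follows from (i) and
Theorem~\ref{thm:ctrl} with $\cE_1=\cA_1$.
\end{proof}

Asking only for room for a full stop and a full acceleration at every
\emph{cruising} speed leads to the width
\[
 \gamma^0=\max_{v\in[0,V]}\bigl(M_1(v)-M_0(v)\bigr).
\]
This test is exact for nested constant limits, as we show next.
Section~\ref{sec:examples} shows that it fails under limited power.

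\begin{prop}\label{prop:bounds}
Let $\cE_1\preceq\cE_0$, $\kappa_a=1/a_1-1/a_0$ and $\kappa_b=1/b_1-1/b_0$.
Then
\begin{equation}\label{eq:linear}
 \gamma^0\le\gamma(\cE_0,\cE_1)\le V\int_0^V(\sigma_1-\sigma_0)\,ds.
\end{equation}
If $\kappa_a$ and $\kappa_b$ are constant, then
$\gamma=\gamma^0=\frac{V^2}{2}\max\{\kappa_a,\kappa_b\}$.
\end{prop}
\begin{proof}
The lower bound holds because $\cR$ contains the diagonal. Let $(v,w)\in\cR$
with $0<v\le w$. By~\eqref{eq:R},
\begin{align*}
 M_0(v)-M_0(w)&\le\int_v^w\frac{V-s}{a_0(s)}\,ds\\
 &\le\frac{V-v}{v}\bigl(I_0(w)-I_0(v)\bigr)\\
 &\le\frac{V-v}{v}\int_0^v s(\kappa_a+\kappa_b)\,ds.
\end{align*}
Adding $M_1(v)-M_0(v)$ gives
\begin{multline*}
 M_1(v)-M_0(w)\le\frac Vv\int_0^v s\kappa_b\,ds\\
 +\frac{V-v}{v}\int_0^v s\kappa_a\,ds+\int_v^V(V-s)\kappa_a\,ds.
\end{multline*}
If $v=0$, then $w=0$ and only the last integral appears. The right-hand side is
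at most $V\int_0^V(\kappa_a+\kappa_b)\,ds$. For constant $\kappa_a,\kappa_b$ it
equals $\frac V2(v\kappa_b+(V-v)\kappa_a)$. The case $v\ge w$ follows by
replacing each speed $s$ with $V-s$ and exchanging $a$ and $b$. Finally, the
points $(0,0)$ and $(V,V)$ attain $\kappa_aV^2/2$ and $\kappa_bV^2/2$.
\end{proof}

Theorem~\ref{thm:exact} is exact for a link that must work behind every
admissible motion of its predecessor. Vehicles in a platoon may also cooperate.
In the next statement the designer chooses the initial gaps, and a
\emph{centralized} controller is a causal one with access to all past states
and disturbances.

\begin{cor}\label{cor:platoon}
Let Assumptions~\ref{ass:leader} and~\ref{ass:auth} hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item With the envelopes of Remark~\ref{rem:min}, (O1)--(O4) can be achieved
with
\[
 \sum_{i=1}^NG_i\le V\int_0^V(\sigma_N-\sigma_0)\,ds+V\sum_{i=1}^N\tau_i.
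\]
The first term is bounded independently of $N$ if the authorities have a common
positive lower bound.
\item Let all $\tau_i=0$. Suppose some vehicle $k$ satisfies
$\cA_k\preceq\cE_0$ and $\cA_k\preceq\cA_i$ for all $i$. Then the least
$\sum_iG_i$ for which a centralized controller achieves (O1), (O2) is
$\gamma(\cE_0,\cA_k)$. This total suffices for (O1)--(O4).
\item Let all $\tau_i=0$, and let $\cE_0$ and all $\cA_i$ be constant, nested
or not. A centralized controller can achieve (O1), (O2) if and only if
\[
 \sum_{j=1}^iG_j\ge\frac{V^2}{2}\max\Bigl\{\frac1{\hat a_i}-\frac1{a_0},\,
 \frac1{\hat b_i}-\frac1{b_0}\Bigr\}
\]
for all $i$. In that case (O1)--(O4) can be achieved.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), take equality in (P2) and sum~\eqref{eq:linear}.

For necessity in (ii) and (iii), fix $i$ and set $d_j=0$ for $j\ne i$. The
distance $x_0-x_i$ lies in a corridor of width $\Gamma_i=\sum_{j\le i}G_j$, so
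Theorem~\ref{thm:exact}(i) gives $\Gamma_i\ge\gamma(\cE_0,\cA_i)$. In (ii) take
$i=k$. In (iii) use the points $(0,0)$ and $(V,V)$ of $\cR$.

For sufficiency, apply Theorem~\ref{thm:ctrl}. In (ii), take $\cE_i=\cA_k$ for
all $i\ge1$ and note that $\gamma(\cA_k,\cA_k)=0$. In (iii), take
$1/a_i=1/a_0+2\Gamma_i/V^2$ and $1/b_i=1/b_0+2\Gamma_i/V^2$. Then (P1) holds,
and $\gamma(\cE_{i-1},\cE_i)=G_i$ by Proposition~\ref{prop:bounds}.
\end{proof}

\section{Examples}\label{sec:examples}
The figures below are evaluations of~\eqref{eq:gamma}, not simulation results.
We use SI units and zero delays.

\emph{Case 1: A truck behind a car.}
Let $V=25$, $a_0=2$, $b_0=9$, $a_1(v)=\min\{2,20/v\}$ and $b_1=5$. A full stop
from $V$ requires a width of $27.8$\,m, and a standing start requires
$28.1$\,m. The cruising test gives $\gamma^0\approx33.2$\,m.

Here $M_1$ decreases on $[0,21]$ and increases on $[21,25]$. The maximum
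in~\eqref{eq:gamma} is therefore attained where one of the
inequalities~\eqref{eq:R} is an equality. It is $\gamma\approx38.0$\,m, at
$(v,w)\approx(12.25,13.29)$, which corresponds to a mean headway of $1.52$\,s.
The reason is that the car may abort its start and brake. The truck has to wait
about $0.39$\,s before it moves off, and it cannot recover that time.

\emph{Case 2: The cruising test can fail by any factor.}
Let $a_0=A$ and $b_0=b_1=B$ be constant. Let $a_1(v)=\min\{A,\Pi/v\}$ with
$\Pi=A(V-\varepsilon)$, so that the power limit acts only above
$V-\varepsilon$. Then $\gamma^0=L_1(0)-L_0(0)=\varepsilon^3/(6\Pi)$.

Take $v=V-\varepsilon$ and define $w<v$ by $J_0(w)=J_1(v)$, that is,
\[
 (V-w)^2=\varepsilon^2+\varepsilon^3/(3\Pi\sigma_0).
\]
For small $\varepsilon$ this pair lies in $\cR$. Both envelopes satisfy
$M(s)=J(s)+V^2/(2B)-V(V-s)/B$. Hence
\[
 \gamma\ge\frac{V(v-w)}{B}
 =\frac{V\varepsilon^2}{6\Pi B\sigma_0}+O(\varepsilon^3),
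\]
and $\gamma/\gamma^0\to\infty$ as $\varepsilon\to0$. The critical maneuver is
now an aborted stop.

\emph{Case 3: The second fleet of~\cite{TBB26}.}
There $V=26$, and the leader stays in the constant envelope $(1.5,5)$. Every
follower can guarantee the envelope $(1.18,5)$ under the stated grade, drag and
disturbances. Theorem~\ref{thm:ctrl} applies with $G_1\approx61$\,m, a mean
headway below $2.4$\,s, and with arbitrary $G_i\ge0$ for $i\ge2$. The
sufficient condition for the continuous controller of~\cite{TBB26} asks for
more than $385$\,s on every link.

\section{Conclusion}\label{sec:concl}
Behind a predecessor that is at least as agile at every speed, the narrowest
corridor that a follower can keep has width $\gamma+V\tau$. Retracing the
predecessor's path in the $(X,Y)$-plane attains this width and is string stable
without offset.

The construction assumes a steady start, exact speeds and an ideal relay. We
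have not analyzed sensor noise or actuator dynamics. For limit curves that are
not nested, our lower and upper bounds need not agree. The exact set of
feasible widths $(G_1,\dots,G_N)$ for cooperating vehicles with general
speed-dependent limits also remains open.

\appendices
\section{Proof of Theorem~\ref{thm:ctrl}}\label{app:ctrl}
We use the following elementary fact. Let $g$ be continuous with $g(0)\le0$.
If $g$ is locally absolutely continuous and $\dot g\le0$ on the open set
$\{g>0\}$, then $g\le0$ on $\R_{\ge0}$. We call this the \emph{barrier
principle}.

We also use the \emph{reflection} that replaces $x$ by $Vt-x$, each speed $s$
by $V-s$, and $(a,b)$ by $(b(V-\cdot),a(V-\cdot))$. It exchanges $X$ with $Y$,
$D$ with $L$, and $I$ with $J$.

By induction on $i$ it suffices to treat one link whose predecessor speed $w$
is admissible and equals $c$ for $t\le0$. We label the two vehicles $0$ and
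$1$, write $v=v_1$, and drop the index from the other link quantities.

\textit{Step 1: The filter is well defined.}
Put $\alpha=1-\dot w/a_0(w)$ and $\beta=1+\dot w/b_0(w)$. These functions are
bounded, nonnegative and never both zero. By \eqref{eq:XYdot}
and~\eqref{eq:sum},
\[
 \dot X_0=w\beta,\quad\dot Y_0=(V-w)\alpha,\quad\dot\ell=\dot X_0+\dot Y_0.
\]
On the set where $w\in\{0,V\}$ we have $\dot w=0$ a.e. Hence $\dot\ell>0$ a.e.

Since $\beta-\alpha=\sigma_0(w)\dot w$, we have
$\frac{d}{dt}\Omega_0(w)=(V-w)\dot X_0-w\dot Y_0$. In the variable
$\omega=P+\Omega_0(w)$ the filter therefore becomes
\begin{equation}\label{eq:omega}
 \dot\omega=(V-z)\dot X_0-z\dot Y_0,\qquad z=\Omega_1^{-1}(\omega).
\end{equation}
The right-hand side is bounded, measurable in $t$, and continuous and
nonincreasing in $\omega$. Carath\'eodory's theorem gives a global solution. It
is unique because the distance between two solutions cannot increase.

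We have $\dot\omega\ge0$ for $\omega\le0$ and $\dot\omega\le0$ for
$\omega\ge\Omega_1(V)$. Thus $\omega$ stays in $[0,\Omega_1(V)]$, and
$\omega=\Omega_1(z)$ with $z$ continuous. The reflection
preserves~\eqref{eq:omega}, with $z$ replaced by $V-z$.

\textit{Step 2: The pair $(z,w)$ satisfies~\eqref{eq:R}.}
Let $g=I_0(w)-I_1(z)$. Since $I_0\le I_1$, we have $g(0)\le0$, and $g>0$
implies $z<w\le V$. The function $I_1\circ\Omega_1^{-1}$ is continuously
differentiable on $[0,\Omega_1(V))$, with derivative $1/(V-\Omega_1^{-1})$. On
$\{g>0\}$ we therefore have
\[
 \frac{d}{dt}I_1(z)=\dot X_0-\frac{z\dot Y_0}{V-z},\qquad
 \frac{d}{dt}I_0(w)=\dot X_0-w\alpha.
\]
Hence $\dot g=\alpha V(z-w)/(V-z)\le0$ there, and the barrier principle gives
$I_1(z)\ge I_0(w)$. By reflection, $J_1(z)\ge J_0(w)$. Now (P2) yields
\begin{equation}\label{eq:causal}
 \vartheta(t)-t=\frac{G+M_0(w(t))-M_1(z(t))}{V}\ge\tau.
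\end{equation}

\textit{Step 3: The reference is causal and admissible.}
On the open set $O=\{0<z<V\}$, the function $z$ is locally Lipschitz, and
\eqref{eq:omega} gives
\begin{equation}\label{eq:zdot}
 \sigma_1(z)\dot z=\frac{\dot X_0}{z}-\frac{\dot Y_0}{V-z}.
\end{equation}
With $C^2=\max\sigma_1/\min\sigma_0$, Step~2 implies
\begin{equation}\label{eq:ratio}
 w\le Cz,\qquad V-w\le C(V-z).
\end{equation}
So $\dot z$ is bounded on $O$. Whenever $z$ moves between two distinct values,
it does so on a subinterval whose interior lies in $O$. Therefore $z$ and
$\vartheta$ are Lipschitz on $\R$.

Define
\[
 \alpha_1=\dot\vartheta-\dot z/a_1(z),\qquad
 \beta_1=\dot\vartheta+\dot z/b_1(z).
\]
We have $V\dot\vartheta=\dot X_0+\dot Y_0-M_1'(z)\dot z$ and
$M_1'(z)=z\sigma_1(z)-V/a_1(z)$. Inserting~\eqref{eq:zdot} gives
\[
 \alpha_1=\dot Y_0/(V-z),\qquad\beta_1=\dot X_0/z\qquad\text{on }O.
\]
Outside $O$, \eqref{eq:ratio} gives $w=z\in\{0,V\}$. There $\dot w=\dot z=0$
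and $\alpha_1=\beta_1=1$ a.e. In both cases
\begin{equation}\label{eq:retrace}
 \alpha_1,\beta_1\ge0,\qquad\alpha_1+\beta_1>0,\qquad z\beta_1=\dot X_0.
\end{equation}
It follows that $\dot\vartheta=(a_1\alpha_1+b_1\beta_1)/(a_1+b_1)>0$ a.e. Since
$\vartheta(t)-t$ is bounded, $\vartheta$ is an increasing bijection of $\R$,
and $r=z\circ\vartheta^{-1}$ is well defined. By~\eqref{eq:causal}, $r(t)$
depends only on $w$ up to time $t-\tau$, and $r(t)=c$ for $t\le0$. This proves
(O4).

For $t<t'$, integrating $\alpha_1\ge0$ and $\beta_1\ge0$ gives
\[
 \max\Bigl\{\int_{z(t)}^{z(t')}\frac{ds}{a_1(s)},\,
 \int_{z(t')}^{z(t)}\frac{ds}{b_1(s)}\Bigr\}\le\vartheta(t')-\vartheta(t).
\]
Hence $r$ is Lipschitz with $-b_1(r)\le\dot r\le a_1(r)$.

\textit{Step 4: The relay enforces $v=r$.}
By (P1), the input $u_1=m_1\dot r+f_1(r)-d_1$ satisfies~\eqref{eq:input}.
Moreover, $\dot r=0$ a.e.\ on $\{r=0\}$. So $v=r$ is a solution.

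Consider any solution. Slightly above $V$ the relay gives
$\dot v\le-\hat b_1(v)<0$, so $v\le V$. Where $v<r$ we have $\dot v\ge a_1(v)$,
so $\int_v^r ds/a_1(s)$ does not increase. Where $v>r$ we have
$\dot v\le-b_1(v)$, so $\int_r^v ds/b_1(s)$ does not increase. The barrier
principle gives $v=r$. This proves assertion (i) and (O2).

\textit{Step 5: The gap stays in the corridor.}
The function $X_1(\vartheta(t))=x_1(\vartheta(t))+D_1(z(t))$ has derivative
$z\beta_1$, which equals $\dot X_0$ by~\eqref{eq:retrace}. For sufficiently
negative $t$, (P3) and~\eqref{eq:causal} give
$X_0(t)-X_1(\vartheta(t))=\ql$. Together with~\eqref{eq:sum} and the definition
of $\vartheta$, this shows for all $t$ that
\begin{equation}\label{eq:shift}
 X_1(\vartheta(t))=X_0(t)-\ql,\qquad Y_1(\vartheta(t))=Y_0(t)+\qu.
\end{equation}
Both $X_1$ and $Y_1$ are nondecreasing, and $\vartheta(t)\ge t$. Hence
$X_1\le X_0-\ql$ and $Y_1\le Y_0+\qu$ at equal times, that is,
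\[
 \ql+D_1(v)-D_0(w)\le q\le\qu-L_1(v)+L_0(w).
\]
If $q<\ql$, then $D_1(v)<D_0(w)\le D_1(w)$, so $\dot q=w-v>0$. If $q>\qu$, then
$L_1(v)<L_0(w)\le L_1(w)$, so $\dot q<0$. The initial gap lies in the corridor
by Remark~\ref{rem:h}. The barrier principle proves (O1).

\textit{Step 6: Convergence.}
The function $K=\Omega_1-\Omega_0$ is nondecreasing, and
\begin{equation}\label{eq:PK}
\begin{aligned}
 P-K(w)&=\Omega_1(z)-\Omega_1(w),\\
 P-K(z)&=\Omega_0(z)-\Omega_0(w).
\end{aligned}
\end{equation}
Let $w\to c_\infty$, let $\varepsilon>0$ and put $\Lambda=\max\Omega_1'$. For
large $t$ we have $K(w)\le K(c_\infty)+\varepsilon$. Then
$P>K(c_\infty)+2\varepsilon$ implies $z-w\ge\varepsilon/\Lambda$, and hence
$\dot P\le-\varepsilon\dot\ell/\Lambda$. Since $\ell\to\infty$, we obtain
$\limsup P\le K(c_\infty)+2\varepsilon$. The lower limit is treated in the same
way.

Thus $P\to K(c_\infty)$, and \eqref{eq:PK} gives $z\to c_\infty$ and
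$v\to c_\infty$. By \eqref{eq:shift} and~\eqref{eq:causal},
\[
 q(\vartheta(t))=\ql+D_1(z(t))-D_0(w(t))+\int_t^{\vartheta(t)}w\,ds
\]
tends to $h_1(c_\infty)$. This proves assertion (iii).

\textit{Step 7: String stability.}
We test the filter against the level functions $(\cdot-k)_+$, as in Kru\v
zkov's method for conservation laws~\cite{Kruzkov}. For $k\in[c,V]$ we claim
\begin{equation}\label{eq:entropy} \frac{d}{dt}\bigl(P-K(k)\bigr)_+\le\bigl((w-k)_+-(z-k)_+\bigr)\dot\ell.
\end{equation}

Where $P>K(k)$, the left-hand side is $(w-z)\dot\ell$, and the claim says
$\min\{w,k\}\le\min\{z,k\}$. This is clear if $z\ge w$. If $z<w$,
then~\eqref{eq:PK} gives $K(z)>P>K(k)$, so $z>k$ and the claim holds.

Where $P\le K(k)$, the left-hand side vanishes a.e. The claim is clear if
$z\le w$. If $z>w$, then $K(z)<P\le K(k)$, so $z<k$ and the claim holds again.

Since $P(0)=K(c)\le K(k)$, integrating~\eqref{eq:entropy} gives
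\begin{equation}\label{eq:convex}
 \int_0^T\phi(z)\dot\ell\,dt\le\int_0^T\phi(w)\dot\ell\,dt
\end{equation}
for $\phi=(\cdot-k)_+$ with $k\ge c$. By reflection it also holds for
$\phi=(k-\cdot)_+$ with $k\le c$.

Take $k$ equal to the maximum, and then the minimum, of $w$ on $[0,T]$. As
$\dot\ell>0$ a.e., $z$ stays between these values on $[0,T]$. Since
$v=z\circ\vartheta^{-1}$ and $\vartheta^{-1}(t)\le t$, this
proves~\eqref{eq:range}, and hence~\eqref{eq:Lp} for $p=\infty$.

For $p<\infty$, the function $\phi=|\cdot-c|^p$ is a nonnegative superposition
of the level functions above, so it satisfies~\eqref{eq:convex}. Inserting
$\dot\ell=V+M_0'(w)\dot w=V\dot\vartheta+M_1'(z)\dot z$ yields
\begin{multline*}
 V\int_{\vartheta(0)}^{\vartheta(T)}\phi(v)\,dt+\int_c^{z(T)}\phi M_1'\,ds\\
 \le V\int_0^T\phi(w)\,dt+\int_c^{w(T)}\phi M_0'\,ds.
\end{multline*}
If $\|w-c\|_p<\infty$, then $w\to c$ by uniform continuity, and $z\to c$ by
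Step~6. The two integrals over speed therefore vanish as $T\to\infty$. Since
$v=c$ up to time $\vartheta(0)$, we obtain~\eqref{eq:Lp}. This proves (O3) and
completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exact}(i)}\label{app:lower}
Fix a causal controller that achieves (O1) and (O2) in every scenario. Write
$w=v_0$ and $v=v_1$. The functions in \eqref{eq:functions} and~\eqref{eq:XY}
with index $1$ now refer to $\cA_1$. Whatever the input, $d_1=\bar d_1$ implies
$\dot v\ge-\hat b_1(v)$, and $d_1=-\bar d_1$ implies $\dot v\le\hat a_1(v)$.
With $0\le v\le V$ and~\eqref{eq:XYdot}, this gives
\begin{align}
 d_1=\bar d_1:&\quad\dot X_1\ge0,\quad\tfrac{d}{dt}J_1(v)\le\dot Y_1,
 \label{eq:push}\\
 d_1=-\bar d_1:&\quad\dot Y_1\ge0,\quad\tfrac{d}{dt}I_1(v)\le\dot X_1.
 \label{eq:drag}
\end{align}
If the leader eventually keeps a constant speed $w^*$, then
\begin{equation}\label{eq:match}
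 \liminf_{t\to\infty}|v(t)-w^*|=0.
\end{equation}
Otherwise $v-w^*$ would eventually keep one sign and stay away from zero, and
the gap would be unbounded.

For $t\ge\tau$, define the reserves
\begin{align*}
 S(t)&=X_0(t-\tau)-X_1(t)-\ql,\\
 \tilde S(t)&=Y_0(t-\tau)-Y_1(t)+\qu.
\end{align*}
To \emph{continue} a scenario at time $t$ means to replace $w$ after $t-\tau$
and $d_1$ after $t$. By causality, this does not change $v$, $S$ or $\tilde S$
up to time $t$.

\textit{Step 1: Both reserves are nonnegative.}
Take any scenario and any $t\ge\tau$. Continue it with a \emph{stop}: the
leader brakes fully and remains at rest, and $d_1=\bar d_1$. Then $X_0$ is
constant, so $S$ is nonincreasing after $t$ by~\eqref{eq:push}. For large $t'$
we get
\[
 S(t)\ge S(t')=q(t')-\ql-D_1(v(t'))\ge-D_1(v(t')).
\]
Now~\eqref{eq:match} with $w^*=0$ gives $S(t)\ge0$.

Alternatively, continue with a \emph{start}: the leader accelerates fully and
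remains at speed $V$, and $d_1=-\bar d_1$. Then $\tilde S$ is nonincreasing
by~\eqref{eq:drag}, and it eventually equals $\qu-q-L_1(v)$. Hence
$\tilde S(t)\ge0$. Adding the reserves and using~\eqref{eq:sum} shows that, in
every scenario,
\begin{equation}\label{eq:room}
 G-V\tau\ge M_1(v(t))-M_0(w(t-\tau)),\qquad t\ge\tau.
\end{equation}

It remains to deduce
\begin{equation}\label{eq:goal}
 G-V\tau\ge M_1(v^*)-M_0(w^*)
\end{equation}
for all $(v^*,w^*)\in\cR$. If $v^*=w^*$, let the leader settle at $w^*$ and use
\eqref{eq:match} and~\eqref{eq:room}.

\textit{Step 2: Pairs with $v^*<w^*$.}
By increasing $v^*$ slightly and using continuity, we may assume
$I_1(v^*)>I_0(w^*)+2\varepsilon$ for some $\varepsilon>0$. Let $S_*\ge0$ be the
infimum of $S(t)$ over all scenarios and all $t\ge\tau$.

Choose a scenario and a time at which $S<S_*+\varepsilon$, and continue with a
stop. Since $S$ does not increase, \eqref{eq:match} provides a later time $t_1$
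with
\[
 w(t_1-\tau)=0,\quad I_1(v(t_1))<\varepsilon,\quad S(t_1)<S_*+\varepsilon.
\]
Continue once more at $t_1$. Set $d_1=-\bar d_1$, and let the leader accelerate
fully to $w^*$ and then keep that speed. Let $t_2-\tau$ be the time at which it
reaches $w^*$.

During this acceleration $X_0$ increases by exactly $I_0(w^*)$.
By~\eqref{eq:drag} and $S(t_2)\ge S_*$,
\begin{align*}
 I_1(v(t_2))&\le I_1(v(t_1))+X_1(t_2)-X_1(t_1)\\
 &=I_1(v(t_1))+I_0(w^*)+S(t_1)-S(t_2)\\
 &<I_0(w^*)+2\varepsilon<I_1(v^*).
\end{align*}
Thus $v(t_2)<v^*<w^*$. By~\eqref{eq:match} and the intermediate value theorem,
$v(t_3)=v^*$ for some $t_3>t_2$. At that time \eqref{eq:room}
is~\eqref{eq:goal}.

\textit{Step 3: Pairs with $v^*>w^*$.}
By decreasing $v^*$ slightly, we may assume $J_1(v^*)>J_0(w^*)+2\varepsilon$.
Choose a scenario and a time at which $\tilde S$ is less than $\varepsilon$
above its infimum, and continue with a start. At some later time $t_1$ this
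still holds, with $w(t_1-\tau)=V$ and $J_1(v(t_1))<\varepsilon$.

Continue at $t_1$ with $d_1=\bar d_1$. Let the leader brake fully until it
reaches $w^*$ at time $t_2-\tau$, and then keep that speed. During this braking
$Y_0$ increases by $J_0(w^*)$. As in Step~2, \eqref{eq:push} gives
$J_1(v(t_2))<J_0(w^*)+2\varepsilon<J_1(v^*)$. Hence $v(t_2)>v^*>w^*$, and the
follower later passes through $v^*$. Again \eqref{eq:room}
gives~\eqref{eq:goal}.

Maximizing~\eqref{eq:goal} over $\cR$ proves~\eqref{eq:exact}.
\hfill$\blacksquare$

\end{document}
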